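\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Emp}{\mathcal{E}}
\newcommand{\Disc}{\operatorname{Disc}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Discontinuous Observables in Dynamical Hypotheses Tests: Error Exponents Beyond Chernoff's Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent One can test two H\"older Gibbs probabilities against each other by comparing the Birkhoff average of the log-ratio of their Jacobians with a threshold. The Min-Max error exponent of this test is Chernoff's information $C$. We ask whether another observable does better. For every pair of distinct Gibbs probabilities one does: it is enough to count the visits of the orbit to a suitable open set whose boundary is null for both. Among bounded, almost everywhere continuous observables the optimal exponent is $a_0a_1/(a_0+a_1)>C$, where $a_0,a_1$ are the two Kullback-Leibler divergences, and the classical trade-off curve is replaced by its chord. We also find the optimal exponent when the discontinuity set has Hausdorff dimension at most $s$. It exceeds $C$ exactly when $s$ exceeds the dimension of the Gibbs probability that realizes $C$. For arbitrary tests on a finitary factor the bound $a_0a_1/(a_0+a_1)$ persists if the expected coding length is finite, while moments of all orders below one give no bound.

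\medskip
\noindent\textbf{Keywords:} Large Deviations, Min-Max Test, Bayesian Test, Chernoff's Information, Gibbs Probabilities, Discontinuous Observables, Finitary Codes.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} 37D35, 62C20, 60F10, 37A35.
\end{abstract}

\section{Introduction}\label{Intro}

The problem is the following. A point $y$ is drawn from one of two known invariant probabilities $\mu_0\ne\mu_1$, and we must say which one. We choose a function $\varphi$ once and for all, record its values along the first $n$ points of the orbit of $y$, and compare their average with a threshold. Which $\varphi$ makes the probability of a wrong decision decay fastest?

We work with the shift $\sigma$ on $\Omega=\{1,\dots,d\}^{\mathbb N}$, $d\ge2$. The distance between $y$ and $y'$ is $d^{-\min\{i\ge0\,:\,y_i\ne y_i'\}}$, so $\Omega$ has Hausdorff dimension one. We write $[w]$ for the cylinder of a word $w$, and identify a set of words with the union of its cylinders. Let $\M$ be the set of invariant probabilities with the weak$^*$ topology, $h$ the entropy, and $m$ the uniform Bernoulli probability. The \emph{pressure} of a H\"older function $A$ is $P(A)=\max_{\nu\in\M}\{h(\nu)+\int A\,d\nu\}$. The unique maximizer is the \emph{equilibrium probability} of $A$.

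A \emph{Gibbs probability} $\rho$ will always mean the equilibrium probability of $\log J_\rho$, where the \emph{Jacobian} $J_\rho$ is positive, H\"older, and satisfies $\sum_aJ_\rho(ay)=1$. See \cite{Bowen,PP} for Thermodynamic Formalism. The Kullback-Leibler divergence of $\nu\in\M$ from $\rho$ is
\[
D(\nu|\rho)=-h(\nu)-\int\log J_\rho\,d\nu .
\]
Throughout, $\mu_0\neq\mu_1$ are Gibbs probabilities with Jacobians $J_0,J_1$, and
\[
K=\log J_0-\log J_1,\qquad D_j(\nu)=D(\nu|\mu_j),\qquad a_0=D_0(\mu_1),\qquad a_1=D_1(\mu_0).
\]

Ferreira, Lopes and Lopes \cite{FLL} take $\varphi=K$ and optimize the threshold. Their Theorem B gives the Min-Max exponent
\[
C=-\min_tP_1(t),\qquad P_1(t)=P\big(t\log J_0+(1-t)\log J_1\big),
\]
the dynamical form of Chernoff's information \cite{Chernoff}. As the threshold moves, the two error exponents trace a convex curve from $(a_0,0)$ to $(0,a_1)$, as in the independent case \cite{Hoeffding,Blahut}. Denker, Lopes and Lopes \cite{DLL} describe the Neyman-Pearson, minimax and Bayes tests for a finite time series, and their decay rates when one observes cylinders. Parametric families are treated in \cite{DKLL}.

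One might expect the Neyman-Pearson Lemma to make $K$ the best observable. It does not. That lemma compares tests that use the same $n$ symbols, whereas $\varphi$, like $K$ itself, may depend on all of them. As stressed in \cite{FLL}, $\mu_0$ and $\mu_1$ are mutually singular, so the indicator of the set of $\mu_0$-generic points gives a test with no error. That function is discontinuous everywhere. The real question is how much regularity forces Chernoff's bound, and what the optimal exponent is with less. To our knowledge this has not been considered, even for Bernoulli probabilities.

The closest work we know is by Lalitha and Javidi \cite{LJ}, for independent samples. They allow a test to go beyond $n$ samples with probability at most $e^{-\gamma n}$. Nothing is gained when $\gamma>C$, and as $\gamma\to0$ the exponents fill the rectangle $[0,a_0]\times[0,a_1]$ of Wald's sequential test \cite{Wald}. We borrow from this circle of ideas the principle that a rare look ahead can improve the exponents. Their tests are designed anew for each $n$. Here a single function must serve at all times and for all sample sizes, and this changes the answer: one obtains half of the rectangle, the triangle below its diagonal.

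Our construction uses the greedy transport rule of Holroyd and Peres \cite{HP}, which extends Meshalkin's matching \cite{Mesh}, to distribute statistical evidence along the orbit. In Section \ref{Bayes} we also use the window minima of \cite{SWA} as markers. Finite expected coding length is known to be a strong restriction in isomorphism theory \cite{Parry,Schmidt}, and it turns out to be one for testing too.

Section \ref{HypoTest} defines the tests and states Theorems A, B and C. Section \ref{LDP} collects the facts on Large Deviations that we need. Section \ref{Test} contains the construction and the matching upper bounds. Theorems A and B are proved in Section \ref{MinMax}, and Theorem C in Section \ref{Bayes}. Section \ref{Example} gives examples.

\section{Preliminaries on Hypotheses Tests}\label{HypoTest}

For $j=0,1$, hypothesis $H_j$ says that $y$ has law $\mu_j$. An \emph{observable} is a bounded Borel function $\varphi:\Omega\to\mathbb R$. Its set of discontinuity points is $\Disc(\varphi)$, and its \emph{coding length} is
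\[
\tau_\varphi(y)=\inf\{k\ge1:\ \varphi\text{ is constant on }[y_0\dots y_{k-1}]\}.
\]
Thus $\{\tau_\varphi>k\}$ is the union of the cylinders of length $k$ on which $\varphi$ is not constant, and $\Disc(\varphi)\subset\{\tau_\varphi=\infty\}$.

Put $S_n\varphi=\frac1n\sum_{i=0}^{n-1}\varphi\circ\sigma^i$. As in \cite{FLL}, we reject $H_0$ when $S_n\varphi<u_n$, and only the limit $E$ of the thresholds $u_n$ is specified. The exponents of the type I and type II errors that are guaranteed for every such sequence are
\begin{align*}
r_0(\varphi,E)&=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}-\frac1n\log\mu_0(S_n\varphi<E+\delta),\\
r_1(\varphi,E)&=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}-\frac1n\log\mu_1(S_n\varphi>E-\delta).
\end{align*}
The \emph{Min-Max exponent} of a class of observables is the supremum of $\min\{r_0,r_1\}$ over $\varphi$ in the class and $E\in\mathbb R$. Set
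\[
\widehat C=\frac{a_0a_1}{a_0+a_1}.
\]

\begin{thmA}
Consider the observables with $\mu_0(\Disc(\varphi))=\mu_1(\Disc(\varphi))=0$.
\begin{enumerate}
\item[(i)] For such $\varphi$ and any $E$, if $r_0,r_1>0$, then $r_0/a_0+r_1/a_1\le1$.
\item[(ii)] For each $\varepsilon>0$ there is an open set $U$ such that $\tau_{\one_U}$ has exponential tails under $\mu_0$ and $\mu_1$ (so $\partial U$ is null for both), and
\[
r_0(\one_U,E)\ge(1-E)\,a_0-\varepsilon,\qquad r_1(\one_U,E)\ge E\,a_1-\varepsilon\qquad(0<E<1).
\]
\item[(iii)] The Min-Max exponent of this class is $\widehat C$, and $\widehat C>C$.
\end{enumerate}
\end{thmA}

Next we measure the discontinuity set by its dimension. Let $t_*\in(0,1)$ minimize $P_1$, and let $\mu_*$ be the equilibrium probability of $t_*\log J_0+(1-t_*)\log J_1$. This is the Gibbs probability that appears in Theorem B of \cite{FLL}.

\begin{thmB}
Let $0\le s<1$. The Min-Max exponent of the observables with $\dim_H\Disc(\varphi)\le s$ is
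\begin{align*}
C(s)&=\min\big\{\max\{D_0(\nu),D_1(\nu)\}:\ \nu\in\M,\ h(\nu)\ge s\log d\big\}\\
&=\sup_{0<t<1,\ \beta\ge0}\Big[\beta s\log d-(1+\beta)\,P\Big(\frac{t\log J_0+(1-t)\log J_1}{1+\beta}\Big)\Big].
\end{align*}
The same holds for upper box dimension. We have $C(s)=C$ for $s\le h(\mu_*)/\log d$, and $C(s)>C$ for $s>h(\mu_*)/\log d$.
\end{thmB}

Finally we allow arbitrary decision rules. Let $\varphi$ take finitely many values, and fix a priori probabilities $\pi_0,\pi_1>0$. The least mean error probability of a test based on the sample $\Phi_n=(\varphi,\varphi\circ\sigma,\dots,\varphi\circ\sigma^{n-1})$, and its exponent, are
\[
\mathrm{Err}_n(\varphi)=\sum_z\min_{j=0,1}\pi_j\,\mu_j(\Phi_n=z),\qquad
\chi(\varphi)=\liminf_{n\to\infty}-\frac1n\log\mathrm{Err}_n(\varphi).
\]
So $\chi(\varphi)$ is Chernoff's information of the two factor processes. Clearly $\chi(\varphi)\ge\min\{r_0,r_1\}$ for every $E$. For a nonempty $\K\subset\M$ define
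\[
\Gamma(\K)=\inf\big\{\max\{D_0(\nu),D_1(\nu)\}:\ \nu\text{ in the convex hull of }\K\big\}.
\]
For a finite nonempty set $\F$ of Gibbs probabilities and $\kappa>0$, let
\[
\K(\F,\kappa)=\{\nu\in\M:\ D(\nu|\rho)\le\kappa\text{ for some }\rho\in\F\}.
\]

\begin{thmC}
Consider observables that take finitely many values.
\begin{enumerate}
\item[(i)] The supremum of $\chi(\varphi)$ over those with $\rho(\tau_\varphi>n)=O(e^{-\kappa n})$ for all $\rho\in\F$ is $\Gamma(\K(\F,\kappa))$. For $\F=\{\mu_0,\mu_1\}$ it exceeds $C$ if and only if $\kappa<C$.
\item[(ii)] The supremum of $\chi(\varphi)$ over those with $\tau_\varphi\in L^1(\mu_0)\cap L^1(\mu_1)$ is $\widehat C$, and it is not attained.
\item[(iii)] There is one with $\mu_j(\tau_\varphi>n)=O(n^{-1}\log n)$ for $j=0,1$ and $\chi(\varphi)=\infty$.
\end{enumerate}
\end{thmC}

In particular, Chernoff's information does not satisfy the data processing inequality under finitary codes, even under codes with exponential tails.

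\section{Preliminaries on Large Deviations Properties}\label{LDP}

Write $\Emp_n(y)=\frac1n\sum_{i<n}\delta_{\sigma^iy}$. We use the following classical facts about a Gibbs probability $\rho$. See \cite{Bowen,PP} for (G1), (G2) and (G4), and \cite{Kifer} for (G3).
\begin{enumerate}
\item[(G1)] There is $B\ge1$ such that, for every word $w$ of length $n$, every $y\in[w]$ and every Borel set $A$,
\begin{gather*}
\big|\log\rho[w]-nS_n(\log J_\rho)(y)\big|\le\log B,\\
B^{-1}\rho[w]\,\rho(A)\le\rho([w]\cap\sigma^{-n}A)\le B\,\rho[w]\,\rho(A).
\end{gather*}
We use one $B$ for the finitely many Gibbs probabilities in any given argument.
\item[(G2)] On $\M$, the function $D(\cdot|\rho)$ is bounded, affine, lower semicontinuous and nonnegative. It vanishes only at $\rho$.
\item[(G3)] For a weak$^*$ closed set $F$ of Borel probabilities on $\Omega$, with $\min\emptyset=\infty$,
\[
\limsup_{n\to\infty}\frac1n\log\rho(\Emp_n\in F)\le-\min_{\nu\in F\cap\M}D(\nu|\rho).
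\]
The right side is negative if $\rho\notin F$.
\item[(G4)] If a H\"older function $A$ is not cohomologous to a constant, then under $\rho$ the law of $\sqrt n\,(S_nA-\int A\,d\rho)$ tends to a nondegenerate centered normal law. This applies to $K$, because $\int K\,d\mu_0=a_1>0>-a_0=\int K\,d\mu_1$.
\end{enumerate}
By (G1) and (G3), for Gibbs probabilities $\nu,\rho$ and $\delta>0$,
\begin{equation}\label{typical}
\nu\Big\{y:\ \Big|\frac1n\log\frac{\nu[y_0\dots y_{n-1}]}{\rho[y_0\dots y_{n-1}]}-D(\nu|\rho)\Big|>\delta\Big\}\longrightarrow0\quad\text{exponentially fast.}
\end{equation}

Put $\Delta_t=tD_0+(1-t)D_1$, so that $\min_\M\Delta_t=-P_1(t)$. Since $D_1(\mu_*)-D_0(\mu_*)=\int K\,d\mu_*=P_1'(t_*)=0$, uniqueness of the equilibrium probability gives
\begin{equation}\label{star}
D_0(\mu_*)=D_1(\mu_*)=C,\qquad\max\{D_0(\nu),D_1(\nu)\}\ge\Delta_{t_*}(\nu)>C\quad\text{for }\nu\ne\mu_*.
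\end{equation}
The next approximation lemma is standard.

\begin{lemma}\label{approx}
For each $\nu\in\M$ there are Gibbs probabilities $\nu_k$ such that $D(\nu|\nu_k)\to0$, and $D(\nu_k|\rho)\to D(\nu|\rho)$ for every Gibbs probability $\rho$.
\end{lemma}

\begin{proof}
Let $\lambda_k=(1-1/k)\nu+m/k$. Let $\nu_k$ be the Markov probability with Jacobian $\lambda_k[y_0\dots y_\ell]/\lambda_k[y_1\dots y_\ell]$. It agrees with $\lambda_k$ on cylinders of length $\ell+1$, and we take $\ell\ge k$ so large that $D(\lambda_k|\nu_k)=h(\nu_k)-h(\lambda_k)\le1/k$. Then $\nu_k\to\nu$ and $h(\nu_k)\to h(\nu)$, which gives the second claim. By (G2), $(1-1/k)D(\nu|\nu_k)\le1/k$.
\end{proof}

Let $\G(\F,\kappa)$ be the set of Gibbs probabilities $\nu$ with $D(\nu|\rho)<\kappa$ for some $\rho\in\F$.

\begin{lemma}\label{gamma}
Let $\K\subset\M$ be nonempty.
\begin{enumerate}
\item[(a)] In the definition of $\Gamma(\K)$ it suffices to use the mixtures $\theta\nu+(1-\theta)\nu'$ with $\nu,\nu'\in\K$ and $0<\theta<1$.
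\item[(b)] $\Gamma(\K)=\sup_{0<t<1}\inf_\K\Delta_t$.
\item[(c)] $\K(\F,\kappa)$ is compact, and $\Gamma(\K(\F,\kappa))=\Gamma(\G(\F,\kappa))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A\subset\mathbb R^2$ be the image of $\K$ under the bounded affine map $(D_0,D_1)$.

(a) A point of the convex hull of $A$ lies in a triangle with vertices in $A$. Move it in the direction $(-1,-1)$ until it reaches a side. If it reaches a vertex, take $\nu=\nu'$.

(b) The inequality $\ge$ is clear. The convex hull of $A$ misses the open quadrant $\{x_0<\Gamma(\K),\ x_1<\Gamma(\K)\}$. A separating line gives $t\in[0,1]$ with $\inf_\K\Delta_t\ge\Gamma(\K)$. This infimum is continuous in $t$, because $A$ is bounded.

(c) Compactness follows from (G2). If $D(\nu|\rho)\le\kappa$, then $(1-\delta)\nu+\delta\rho$ has divergence less than $\kappa$ from $\rho$. Apply Lemma \ref{approx} to this mixture and let $\delta\to0$. This shows that $\Delta_t$ has the same infimum on both sets, and (b) applies.
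\end{proof}

\section{Dynamical Tests with Discontinuous Observables}\label{Test}

The construction is as follows. Cut $y$ into long blocks. Each block supplies some evidence against $H_0$ and some against $H_1$. Each position collects one unit of evidence, first from its own block and then from what is left over in later blocks. It reports the share of that unit which is against $H_1$. No evidence is used twice, so $n$ positions together hold $n$ units, however ambiguous the first $n$ blocks are. A position looks far ahead only when the data stay ambiguous for a long time.

\begin{thm}\label{main}
Let $\K\subset\M$ be nonempty and compact, and let $0<t<1$, $0<r<\min_\K\Delta_t$ and $\varepsilon>0$. There are an observable $\varphi:\Omega\to[0,1]$ with finitely many values and a closed set $F$ of Borel probabilities, disjoint from $\K$, such that:
\begin{enumerate}
\item[(a)] $\{\tau_\varphi>n\}\subset\{\Emp_n\in F\}$ for all large $n$;
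\item[(b)] for every $E\in\mathbb R$,
\begin{align*}
\limsup_{n\to\infty}\frac1n\log\mu_0(S_n\varphi\le E)&\le\varepsilon-\frac{(1-E)\,r}{t},\\
\limsup_{n\to\infty}\frac1n\log\mu_1(S_n\varphi\ge E)&\le\varepsilon-\frac{E\,r}{1-t}.
\end{align*}
\end{enumerate}
\end{thm}

\begin{proof}
Write $t_0=t$ and $t_1=1-t$. Increasing $r$ slightly, we may assume that $r\ne\Delta_t(\mu_j)$ for $j=0,1$. This only strengthens (b) for $E\in[0,1]$, and (b) is trivial for other $E$.

\medskip
\noindent\emph{Step 1: the set $F$.} For a Gibbs probability $\rho$ put $\psi_\rho=\log J_\rho-t_0\log J_0-t_1\log J_1$. For $\nu\in\M$,
\begin{equation}\label{psi}
\int\psi_\rho\,d\nu=\Delta_t(\nu)-D(\nu|\rho).
\end{equation}
By Lemma \ref{approx}, the open sets $\{\nu:\int\psi_\rho\,d\nu>r\}$ cover $\K$. So there are a finite set $\Q$ of Gibbs probabilities, containing $\mu_0$ and $\mu_1$, and $\eta>0$, such that the continuous function
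\[
\Psi(\nu)=\max_{\rho\in\Q}\int\psi_\rho\,d\nu
\]
exceeds $r+\eta$ on $\K$. Let $F$ be the set of Borel probabilities with $\Psi\le r+\eta$, and let $q=|\Q|$. By \eqref{psi}, $\Psi(\mu_j)=\Delta_t(\mu_j)$. Hence $\gamma_j:=\Psi(\mu_j)/r$ is different from $1$.

\medskip
\noindent\emph{Step 2: evidence.} Let $L$ be a large integer, to be fixed in Step 4. For a word $w$ of length $L$ put
\[
Q(w)=\max_{\rho\in\Q}\rho[w],\qquad e_j(w)=\frac{t_j}{rL}\log\frac{Q(w)}{\mu_j[w]}\ge0,\qquad g(w)=e_0(w)+e_1(w).
\]
By (G1),
\begin{equation}\label{gPsi}
\big|r\,g(w)-\Psi(\Emp_L(y))\big|\le\frac{2\log B}{L}\qquad\text{for }y\in[w].
\end{equation}
So there is $G\ge1$, independent of $L$, with $0\le g\le G$ and $0\le\gamma_j\le G$. Write $y=w_0w_1w_2\dots$ in blocks of length $L$. Since $\sum_wQ(w)\le q$, (G1) also gives
\begin{equation}\label{moment}
\int\exp\Big(\frac{rL}{t_j}\sum_{k<N}e_j(w_k)\Big)d\mu_j=\int\prod_{k<N}\frac{Q(w_k)}{\mu_j[w_k]}\,d\mu_j\le(Bq)^N.
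\end{equation}

\medskip
\noindent\emph{Step 3: allocation.} For $0\le i\le k$ define the amount that position $i$ takes from block $k$, by induction on $k-i$:
\begin{equation}\label{rule}
x_{i,k}=\min\Big\{1-\sum_{i\le l<k}x_{i,l},\ \ g(w_k)-\sum_{i<i'\le k}x_{i',k}\Big\}.
\end{equation}
By induction, $x_{i,k}\ge0$, $\sum_kx_{i,k}\le1$ and $\sum_ix_{i,k}\le g(w_k)$. Moreover $x_{i,k}$ depends only on $w_i,\dots,w_k$, and $x_{i,k}(y)=x_{0,k-i}(\sigma^{iL}y)$. Say that $i$ is \emph{full at time $k$} if $\sum_{l=i}^kx_{i,l}=1$. We claim that
\begin{align}
i\text{ is not full at time }k\quad&\Longrightarrow\quad\sum_{l=i}^kg(w_l)\le k-i+1,\label{notfull}\\
x_{i,k}>0\quad&\Longrightarrow\quad\Big|\sum_{l=i}^kg(w_l)-(k-i+1)\Big|\le G.\label{balance}
\end{align}
If $i$ is not full at time $k$, then for each $l\in[i,k]$ the minimum defining $x_{i,l}$ is its second term. So $g(w_l)=\sum_{i\le i'\le l}x_{i',l}$, and summing over $l$ gives \eqref{notfull}.

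Now let $x_{i,k}>0$. Either $k=i$, or $i$ is not full at time $k-1$. In both cases $\sum_{l=i}^kg(w_l)\le k-i+G$. For $i<i'\le k$, the number $x_{i',k}$ is smaller than the second term of its minimum, since otherwise nothing would be left for $i$. So it equals the first term, and $i'$ is full at time $k$. These $k-i$ positions take their evidence from $w_{i+1},\dots,w_k$, so $\sum_{l=i}^kg(w_l)\ge k-i$. This proves \eqref{balance}.

The evidence against $H_j$ collected by position $0$ is
\[
f_j(y)=\sum_{k\,:\,x_{0,k}>0}x_{0,k}\,\frac{e_j(w_k)}{g(w_k)}\in[0,1].
\]

\medskip
\noindent\emph{Step 4: large deviations of $f_j$ under $\mu_j$.} Fix $\delta>0$ with $3\delta\le|\gamma_j-1|$ for $j=0,1$. Given $j$, call $w$ \emph{bad} if $|g(w)-\gamma_j|>\delta$. By \eqref{gPsi} and (G3) there is $c_1>0$ such that, for all large $L$, the bad words have $\mu_j$-measure at most $e^{-c_1L}$. If the average of $g$ over $N$ blocks differs from $\gamma_j$ by more than $2\delta$, at least $\delta N/G$ of the blocks are bad. So by (G1), for all large $L$ and all $N\ge1$,
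\begin{equation}\label{conc}
\mu_j\Big(\Big|\frac1N\sum_{k<N}g(w_k)-\gamma_j\Big|>2\delta\Big)\le(2B)^Ne^{-c_1L\delta N/G}\le e^{-cLN},\qquad c=\frac{c_1\delta}{2G}.
\end{equation}
The constant $c$ does not depend on $L$. Choose an integer $M\ge2$ with $c(M-1)\ge r/\min\{t_0,t_1\}$. Then fix $L$ so large that \eqref{conc} holds for $j=0,1$, and
\[
M\log(Bq)\le\varepsilon L/2,\qquad 2\log B\le\eta L/2 .
\]

Let $n\ge G/\delta$, and let $A_n$ be the event that $x_{i,k}>0$ for some $i<n$ and $k\ge Mn$. For such a pair, $N=k-i+1>(M-1)n\geq G/\delta$. By \eqref{balance}, the average of $g$ over $w_i,\dots,w_k$ is at distance less than $\delta$ from $1$, hence more than $2\delta$ from $\gamma_j$. By \eqref{conc} and invariance,
\[
\mu_j(A_n)\le n\sum_{N>(M-1)n}e^{-cLN}=O\big(n\,e^{-nLr/t_j}\big).
\]
Outside $A_n$, the bound $\sum_ix_{i,k}\le g(w_k)$ gives $\sum_{i<n}f_j(\sigma^{iL}y)\le\sum_{k<Mn}e_j(w_k)$. By \eqref{moment} and Markov's inequality, uniformly in $x\in[0,1]$,
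\[
\mu_j\Big(\sum_{i<n}f_j\circ\sigma^{iL}\ge xn\Big)\le(Bq)^{Mn}e^{-xnLr/t_j}+\mu_j(A_n)=O\big(n\,e^{nL(\varepsilon/2-xr/t_j)}\big).
\]
If $S_Nf_j(y)\ge x$ and $n=\lceil N/L\rceil$, then $\sum_{i<n}f_j(\sigma^{iL}\sigma^py)\ge xN/L$ for some $0\le p<L$. A union bound over $p$ yields
\begin{equation}\label{fLD}
\limsup_{N\to\infty}\frac1N\log\mu_j(S_Nf_j\ge x)\le\frac\varepsilon2-\frac{xr}{t_j}.
\end{equation}
This also holds, trivially, for $x\notin[0,1]$.

\medskip
\noindent\emph{Step 5: the observable.} Let $\Omega_0=\{y:\Emp_n(y)\to\mu_0\}$. Define $f=1-f_0$ on $\Omega_0$ and $f=f_1$ elsewhere. Let $\varphi=\lfloor Rf\rfloor/R$, where the integer $R$ satisfies $r/(R\min\{t_0,t_1\})\le\varepsilon/2$. Almost surely under $\mu_0$, $S_n\varphi\le E$ implies $S_nf_0\ge1-E-1/R$. Almost surely under $\mu_1$, $S_n\varphi\ge E$ implies $S_nf_1\ge E$. So (b) follows from \eqref{fLD}.

If position $0$ is full at time $k$, then $f_0$ and $f_1$ are constant on $[w_0\dots w_k]$ and add up to $1$ there. The two cases in the definition of $f$ then agree, so $\varphi$ is constant on this cylinder. Suppose that $\tau_\varphi(y)>n\ge L$, and let $N=\lfloor n/L\rfloor$. Then position $0$ is not full at time $N-1$. By \eqref{gPsi} and \eqref{notfull}, for each $\rho\in\Q$,
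\[
S_{NL}\psi_\rho(y)\le\frac rN\sum_{k<N}g(w_k)+\frac\eta2\le r+\frac\eta2 .
\]
Since $0\le n-NL<L$, we get $\Psi(\Emp_n(y))\le r+\eta$ for all large $n$, uniformly in $y$. This is (a).
\end{proof}

\begin{cor}\label{direct}
If $0<\gamma<\Gamma(\K(\F,\kappa))$, there are an observable $\varphi$ with finitely many values and a threshold $E$ such that $\min\{r_0,r_1\}\ge\gamma$, and $\rho(\tau_\varphi>n)=O(e^{-\kappa n})$ for all $\rho\in\F$.
\end{cor}

\begin{proof}
Let $\K=\K(\F,\kappa)$. By Lemma \ref{gamma}, we can choose $t$ and $r$ with $\gamma<r<\min_\K\Delta_t$. Apply Theorem \ref{main} with $\varepsilon=r-\gamma$, and take $E=1-t$. Part (b) gives $r_0,r_1\ge\gamma$. The compact set $F\cap\M$ misses $\K$, so for each $\rho\in\F$ the minimum of $D(\cdot|\rho)$ on it exceeds $\kappa$. Part (a) and (G3) give the tail bound.
\end{proof}

\subsection{The Optimality Property}\label{Optimal}

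The upper bounds come from orbits that imitate one Gibbs probability $\nu$ for a fraction $\theta\in(0,1)$ of the time, and another one $\nu'$ afterwards. We allow $\nu=\nu'$, and put $\bar\nu=\theta\nu+(1-\theta)\nu'$.

\begin{lemma}\label{concat}
Let $W,W'$ be sets of words of length $L$ with $\nu(W),\nu'(W')\ge p>0$. Suppose that, for $j=0,1$,
\[
\mu_j[w]\ge e^{-Lb_j}\,\nu[w]\quad(w\in W),\qquad\mu_j[w]\ge e^{-Lb_j'}\,\nu'[w]\quad(w\in W').
\]
Given $n$, let $k=\lceil n/L\rceil+1$. Let $V_n$ be the set of concatenations of $\lfloor\theta k\rfloor$ words of $W$ followed by $k-\lfloor\theta k\rfloor$ words of $W'$. With $\bar b_j=\theta b_j+(1-\theta)b_j'+L^{-1}\log(B/p)$,
\[
\liminf_{n\to\infty}\frac1n\log\mu_j(V_n)\ge-\bar b_j,\qquad
\liminf_{n\to\infty}\frac1n\log\sum_{v\in V_n}\min_j\mu_j[v]\ge-\max_j\bar b_j .
\]
\end{lemma}

\begin{proof}
Let $l=\lfloor\theta k\rfloor$. For $v=w_1\dots w_k\in V_n$, (G1) gives
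\[
\mu_j[v]\ge B^{-k}e^{-L(lb_j+(k-l)b_j')}\prod_{i\le l}\nu[w_i]\prod_{i>l}\nu'[w_i].
\]
The product of the cylinder measures does not depend on $j$, and its sum over $V_n$ is at least $p^k$.
\end{proof}

Given $\delta>0$, call a word $w$ of length $L$ \emph{typical for $\nu$} if $\mu_j[w]\ge e^{-L(D_j(\nu)+\delta)}\nu[w]$ for $j=0,1$. By \eqref{typical}, the $\nu$-measure of the typical words tends to $1$ as $L\to\infty$.

\begin{prop}\label{convB}
If $\nu(\Disc(\varphi))=\nu'(\Disc(\varphi))=0$, then for every $E$ we have $r_0(\varphi,E)\le D_0(\bar\nu)$ or $r_1(\varphi,E)\le D_1(\bar\nu)$.
\end{prop}

\begin{proof}
Let $o_k(y)$ be the oscillation of $\varphi$ on $[y_0\dots y_{k-1}]$. By bounded convergence, $\int o_k\,d\nu\to0$. The oscillation of $S_L\varphi$ on $[y_0\dots y_{L-1}]$ is at most $\frac1L\sum_{i<L}o_{L-i}(\sigma^iy)$, which therefore tends to $0$ in $L^1(\nu)$.

Let $W$ be the set of words $w$ typical for $\nu$ such that $|S_L\varphi-\int\varphi\,d\nu|<\delta$ on all of $[w]$. By the above and Birkhoff's Theorem, $\nu(W)\ge1/2$ for large $L$. Define $W'$ in the same way from $\nu'$. For large $n$ we have $|S_n\varphi-\int\varphi\,d\bar\nu|<2\delta$ on $V_n$. If $\int\varphi\,d\bar\nu\le E$, Lemma \ref{concat} gives
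\[
\limsup_{n\to\infty}-\frac1n\log\mu_0(S_n\varphi<E+2\delta)\le D_0(\bar\nu)+\delta+\frac{\log(2B)}L .
\]
Letting $L\to\infty$ and then $\delta\to0$, we get $r_0\le D_0(\bar\nu)$. If $\int\varphi\,d\bar\nu\ge E$, the same argument gives $r_1\le D_1(\bar\nu)$.
\end{proof}

\begin{prop}\label{convG}
Let $\varphi$ take finitely many values. If $\tau_\varphi\in L^1(\nu)\cap L^1(\nu')$, then $\chi(\varphi)\le\max_jD_j(\bar\nu)$. If $\tau_\varphi\in L^1(\mu_0)\cap L^1(\mu_1)$, then $\chi(\varphi)<\widehat C$.
\end{prop}

\begin{proof}
Given $R<L$, call a word $w$ of length $L$ \emph{closed} if $\varphi$ is constant on $[u]$ for each suffix $u$ of $w$ with $|u|\ge R$, and on $[uw]$ for each word $u$ with $|u|<R$. By invariance and (G1), the words that are not closed have $\nu$-measure at most
\[
\sum_{k\ge R}\nu(\tau_\varphi>k)+\sum_{|u|<R}\frac{B\,\nu(\tau_\varphi>L)}{\nu[u]},
\]
and likewise for $\nu'$. So for any $p>0$ we can fix $R$ such that, for all large $L$, the closed words have measure at least $1-p$ under both $\nu$ and $\nu'$.

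Take a concatenation of $k$ closed words and a position $i<(k-1)L$. If at least $R$ symbols of the current word remain at $i$, the first condition determines $\varphi\circ\sigma^i$. Otherwise the second condition for the next word does. Hence, if $W$ and $W'$ consist of closed words, the sample $\Phi_n$ is constant on $[v]$ for each $v\in V_n$, and
\begin{equation}\label{err}
\mathrm{Err}_n(\varphi)\ge\min\{\pi_0,\pi_1\}\sum_{v\in V_n}\min_j\mu_j[v].
\end{equation}
Take $p=1/3$, and let $W$ and $W'$ be the closed words typical for $\nu$ and for $\nu'$. The first claim follows from \eqref{err} and Lemma \ref{concat}, on letting $L\to\infty$ and then $\delta\to0$.

For the second claim take $\nu=\mu_1$, $\nu'=\mu_0$ and $\theta=a_1/(a_0+a_1)$. Then $\theta a_0=(1-\theta)a_1=\widehat C$. By (G1) and (G4) there is $p>0$ such that, for all large $L$,
\[
\mu_1\big\{w:\mu_0[w]\ge e^{-La_0+\sqrt L}\mu_1[w]\big\}\ge2p,\qquad
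\mu_0\big\{w:\mu_1[w]\ge e^{-La_1+\sqrt L}\mu_0[w]\big\}\ge2p .
\]
Let $W$ and $W'$ be the closed words in these two sets. Lemma \ref{concat} applies with $b_0=a_0-L^{-1/2}$, $b_1'=a_1-L^{-1/2}$ and $b_1=b_0'=0$. With \eqref{err} it gives
\[
\chi(\varphi)\le\widehat C-\frac{\min\{\theta,1-\theta\}}{\sqrt L}+\frac{\log(B/p)}L,
\]
which is less than $\widehat C$ for large $L$.
\end{proof}

\section{The Min-Max Hypotheses Test}\label{MinMax}

\begin{proof}[Proof of Theorem A]
(i) If $r_0,r_1>0$ and $r_0/a_0+r_1/a_1>1$, there is $\theta\in(0,1)$ with $r_0>\theta a_0$ and $r_1>(1-\theta)a_1$. This contradicts Proposition \ref{convB} for $\bar\nu=\theta\mu_1+(1-\theta)\mu_0$.

(ii) Let $\K=\{\mu_0,\mu_1\}$ and $t=a_1/(a_0+a_1)$. Then $\Delta_t=\widehat C$ on $\K$, $\widehat C/t=a_0$ and $\widehat C/(1-t)=a_1$. Apply Theorem \ref{main} with $r$ close to $\widehat C$ and with $\varepsilon/3$ in place of $\varepsilon$. By part (a) and (G3), $\tau_\varphi$ has exponential tails under $\mu_0$ and $\mu_1$. It remains to round $\varphi$ to an indicator.

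Let $u=1\dots12$ be a word of large length $R$. Two occurrences of $u$ cannot overlap. Let $T(y)=\inf\{i\ge1:\sigma^iy\in[u]\}$, and put
\[
\tilde\varphi(y)=\Big\lfloor\sum_{i=0}^{T(y)-1}\varphi(\sigma^iy)\Big\rfloor-\Big\lfloor\sum_{i=1}^{T(y)-1}\varphi(\sigma^iy)\Big\rfloor\in\{0,1\},
\]
with $\tilde\varphi=0$ where $T=\infty$. Almost every orbit, under either $\mu_j$, visits $[u]$ infinitely often. The visits cut $[0,n)$ into at most $n/R+2$ intervals. On each interval the sum of $\tilde\varphi$ telescopes, and it differs from the sum of $\varphi$ by less than $1$. Hence, almost surely,
\begin{equation}\label{round}
|S_n\tilde\varphi-S_n\varphi|\le1/R+2/n .
\end{equation}
If $T(y)\le n$ and $\tau_\varphi(\sigma^iy)\le n$ for all $i<n$, then $\tau_{\tilde\varphi}(y)\le2n+R$. By (G3), $T$ has exponential tails, and so does $\tau_{\tilde\varphi}$.

Let $U$ be the interior of $\{\tilde\varphi=1\}$. On every cylinder where $\tilde\varphi$ is constant we have $\one_U=\tilde\varphi$. So $\tau_{\one_U}\le\tau_{\tilde\varphi}$, and $\one_U=\tilde\varphi$ almost surely. By \eqref{round} and Theorem \ref{main}(b), the stated bounds hold if $r$ is close enough to $\widehat C$ and $R$ is large enough.

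(iii) By (i), $\min\{r_0,r_1\}\le\widehat C$. By (ii) with $E=a_0/(a_0+a_1)$, this bound is sharp. The probability $(a_1\mu_1+a_0\mu_0)/(a_0+a_1)$ has $D_0=D_1=\widehat C$. It is not ergodic, so it is not $\mu_*$, and \eqref{star} gives $\widehat C>C$.
\end{proof}

\begin{proof}[Proof of Theorem B]
Take $\F=\{m\}$ and $\kappa=(1-s)\log d$. Since $D(\nu|m)=\log d-h(\nu)$, the set $\K(\F,\kappa)$ is the compact convex set $\{h\ge s\log d\}$. So $\Gamma(\K(\F,\kappa))$ is the minimum that defines $C(s)$, and this minimum is attained by (G2).

Let $\nu\in\G(\F,\kappa)$. By (G1) and Birkhoff's Theorem, the local dimension of $\nu$ is almost everywhere $h(\nu)/\log d>s$. By the mass distribution principle, $\nu$ vanishes on Borel sets of Hausdorff dimension at most $s$. If $\dim_H\Disc(\varphi)\le s$, Proposition \ref{convB} and Lemma \ref{gamma}(a),(c) therefore give
\[
\min\{r_0,r_1\}\le\Gamma(\G(\F,\kappa))=C(s).
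\]

Conversely, for $0<\gamma<C(s)$, Corollary \ref{direct} gives $\varphi$ and $E$ with $\min\{r_0,r_1\}\ge\gamma$. The set $\Disc(\varphi)$ is covered by $d^n\,m(\tau_\varphi>n)=O(d^{sn})$ cylinders of length $n$. So its upper box dimension, and hence its Hausdorff dimension, is at most $s$.

By \eqref{star}, $C(s)\ge C$, with equality if and only if $h(\mu_*)\ge s\log d$. Finally, $\Delta_t$ and $h$ are affine and $h(m)>s\log d$, so Lagrange duality gives
\[
\min\{\Delta_t(\nu):h(\nu)\ge s\log d\}=\sup_{\beta\ge0}\ \min_{\nu\in\M}\big[\Delta_t(\nu)+\beta(s\log d-h(\nu))\big].
\]
The second formula for $C(s)$ now follows from the definition of pressure and Lemma \ref{gamma}(b).
\end{proof}

\section{The Bayesian Test and Chernoff's Information of a Finitary Factor}\label{Bayes}

\begin{proof}[Proof of Theorem C(i) and (ii)]
(i) The lower bound is Corollary \ref{direct}. For the upper bound, let $\varphi$ satisfy the tail condition and let $\nu\in\G(\F,\kappa)$. Choose $\rho\in\F$ and $\kappa'$ with $D(\nu|\rho)<\kappa'<\kappa$. As $\{\tau_\varphi>n\}$ is a union of cylinders of length $n$,
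\[
\nu(\tau_\varphi>n)\le e^{\kappa'n}\rho(\tau_\varphi>n)+\nu\big\{w:\ |w|=n,\ \nu[w]>e^{\kappa'n}\rho[w]\big\}.
\]
Both terms decay exponentially, the second by \eqref{typical}. So $\tau_\varphi\in L^1(\nu)$. Proposition \ref{convG} and Lemma \ref{gamma}(a),(c) give $\chi(\varphi)\le\Gamma(\K(\F,\kappa))$.

Now let $\F=\{\mu_0,\mu_1\}$. If $\kappa\ge C$, then $\mu_*\in\K(\F,\kappa)$, and $\Gamma(\K(\F,\kappa))=C$ by \eqref{star}. If $\kappa<C$, this compact set does not contain $\mu_*$. The minimum of $\Delta_{t_*}$ on it then exceeds $C$, and Lemma \ref{gamma}(b) applies.

(ii) Combine Theorem A(ii) with the second claim of Proposition \ref{convG}.
\end{proof}

For (iii) we need small sets that no orbit can avoid.

\begin{lemma}\label{marker}
For each $n$ there is a set $X\subset\Omega$, determined by the first $2n$ symbols, such that $\mu_0(X)+\mu_1(X)=O(1/n)$ and every orbit visits $X$ at some time in $[0,n]$.
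\end{lemma}

\begin{proof}
Fix a total order on the words of length $n$, and write $v_i=y_i\dots y_{i+n-1}$. Let $X$ be the set of $y$ for which the minimum of $v_0,\dots,v_n$ equals $v_0$ or $v_n$. Given $y$, let $v_p$ be a minimum of $v_0,\dots,v_{2n}$. If $p\le n$, then $\sigma^py\in X$. Otherwise $\sigma^{p-n}y\in X$.

Now choose the order uniformly at random. If $v_0,\dots,v_n$ are distinct, then $y\in X$ with probability $2/(n+1)$. For $i<i'$, the equality $v_i=v_{i'}$ determines $v_{i'}$ from $y_0\dots y_{i'-1}$. By (G1) it has $\mu_j$-measure at most $B^2(\max J_j)^n$, and $\max J_j<1$. So the mean of $\mu_0(X)+\mu_1(X)$ is $O(1/n)$, and some order does at least as well as the mean.
\end{proof}

\begin{proof}[Proof of Theorem C(iii)]
Let $X_k$ be the set of Lemma \ref{marker} for $n=2^k$. Put $Y_0=\Omega$. Given $Y_{k-1}$, let $T_{k-1}\ge1$ be the first return time to it, and put
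\[
Y_k=\{y\in Y_{k-1}:\ \sigma^iy\in X_k\text{ for some }0\le i<T_{k-1}(y)\}.
\]
These sets have three properties.
\begin{enumerate}
\item Every orbit visits $Y_k$ by time $2^{k+1}-2$. Indeed, by induction it visits $Y_{k-1}$ at a time $i_1\le2^k-2$, and then $X_k$ at a time $i_2\in[i_1,i_1+2^k]$. Its last visit to $Y_{k-1}$ up to time $i_2$ is a visit to $Y_k$.
\item $Y_k$ is determined by the first $2^{k+2}$ symbols. Indeed, $T_{k-1}<2^k$, and both $Y_{k-1}$ and $X_k$ are determined by the first $2^{k+1}$ symbols.
\item $\mu_j(Y_k)\le\mu_j(X_k)=O(2^{-k})$. Indeed, if $i<i'$ are consecutive visits to $Y_k$, there is a visit to $X_k$ in $[i,i')$. Now apply Birkhoff's Theorem.
\end{enumerate}
Let $N_k=(k+8)2^k$. For $y\in Y_k\setminus Y_{k+1}$, let $\xi(y)\in\{0,1\}$ be the index $j$ that maximizes $\mu_j[y_0\dots y_{N_k-1}]$, with $\xi=0$ in case of a tie. Put $\xi=0$ on the null set $\bigcap_kY_k$. Define $\varphi(y)=2y_0+\xi(y)$, which records both $y_0$ and $\xi(y)$. On $Y_k\setminus Y_{k+1}$ we have $\tau_\varphi\le N_k$. So $\mu_j(\tau_\varphi>N_k)\le\mu_j(Y_{k+1})=O(2^{-k})$, which gives the tail bound.

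Given a sample of size $n\ge8$, let $2^{k+3}\le n<2^{k+4}$. The sample reveals $y_0\dots y_{n-1}$. By properties 1 and 2, it reveals the first time $i<n$ with $\sigma^iy\in Y_k$. Announce $H_j$ for $j=\xi(\sigma^iy)$. Outside a null set, an error requires that the comparison of likelihoods on $y_i\dots y_{i+N_l-1}$ is wrong for some $i<n$ and $l\ge k$. By \eqref{typical}, this has probability $O(n\,e^{-cN_k})$ for some $c>0$. Since $N_k/n\to\infty$, we get $\chi(\varphi)=\infty$.
\end{proof}

\section{Two Examples}\label{Example}

First take the Markov chains of Section 7 of \cite{FLL}, with $J_j(y)=\mathcal P_j(y_0,y_1)$ and
\[
\mathcal P_0=\begin{pmatrix}1/4&1/2\\3/4&1/2\end{pmatrix},\qquad
\mathcal P_1=\begin{pmatrix}2/3&1/5\\1/3&4/5\end{pmatrix}.
\]
The two divergences are
\begin{align*}
a_0&=\tfrac14\log\tfrac83-\tfrac18\log\tfrac{45}8+\tfrac12\log\tfrac85\approx0.264,\\
a_1&=\tfrac1{10}\log\tfrac38+\tfrac3{10}\log\tfrac{45}8+\tfrac3{10}\log\tfrac58\approx0.279 .
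\end{align*}
Here $e^{P_1(t)}$ is the leading eigenvalue of the matrix with entries $\mathcal P_0(i,k)^t\,\mathcal P_1(i,k)^{1-t}$. Numerically,
\[
C\approx0.069,\qquad\widehat C\approx0.136,\qquad h(\mu_*)/\log2\approx0.94 .
\]
Counting the visits to one open set with null boundary can thus almost double the exponent of the log-likelihood test. Any gain requires a discontinuity set of dimension above $h(\mu_*)/\log 2$.

Next let $\mu_0$ and $\mu_1$ be the Bernoulli probabilities with weights $(p,1-p)$ and $(1-p,p)$, where $1/2<p<1$. Then
\[
C=-\log\big(2\sqrt{p(1-p)}\big),\qquad\widehat C=\Big(p-\frac12\Big)\log\frac p{1-p},
\]
and $\widehat C/C\to2$ as $p\to1/2$. In this case $\mu_*=m$. By Theorem B, no observable whose discontinuity set has dimension less than one improves on $C$. By Theorem A, some indicators whose discontinuity set is null under both hypotheses do.

\end{document}
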